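\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\operatorname{\mathbb{E}}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ep}{\hat{\mathbb{P}}_N}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Str}{S_{\textnormal{train}}}
\newcommand{\CB}{\mathsf{CuratedBags}}

\title{Learning from Aggregated Data:\\ A Short Proof for Random Bags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that wants to keep its users' labels private can release one label per bag of examples. Chen, Fu, Karbasi and Mirrokni showed that a classifier can still be learned from random bags, by minimizing a bag-level squared loss minus a correction term, and they bounded its excess risk by Rademacher complexities. In this paper, we give a short proof of their bound. The proof rests on the fact that the corrected estimator is an ordinary empirical risk minimizer once an intercept is added to the hypothesis. The correction term then needs no concentration argument of its own, and the theorem follows from one variance computation and one deviation lemma, applied twice. We obtain smaller constants and remove a logarithmic factor. We also show that the original statement omits a factor $K$, the number of labels, in two places, and that neither factor can be dropped. Our result implies the statement as printed for $K=1$, and the corrected statement for every $K$.
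\end{abstract}

\section{Introduction}

The labels used to train online services, such as clicks and purchases, are often the most sensitive part of the data. One way to limit their exposure is to group the examples into bags and reveal only a summary of the labels in each bag. This raises the question of how much accuracy on individual examples is lost.

Chen, Fu, Karbasi and Mirrokni~\cite{chen} answered this question for two ways of forming bags. For \emph{curated bags}, whose members agree on selected features, their Theorem~1 recovers the training gradient exactly, by a short chain-rule computation. For \emph{random bags}, which are sampled from the training set, their Theorem~2 bounds the excess risk of a corrected least squares estimator. The second theorem carries nearly all the technical work of their paper, and it is our subject.

The difficulty is that the correction is the square of a sample mean, so the objective is not an average of per-bag losses. The original proof splits the excess risk into three uniform deviations and controls each separately. For the correction, it concentrates each of the $m$ positions in a bag and each of the $K$ labels, and then concentrates the label noise. In total it uses seven lemmas and a union bound over $mK+K+2$ events. We make the following contributions.

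\begin{itemize}
\item We write the corrected objective as an ordinary empirical risk, minimized over an intercept (Proposition~\ref{prop:intercept}). A single supremum then controls the squared loss, the correction and the label noise together. The three-way decomposition and the union bounds over positions and labels disappear. Two events remain, one for drawing the training set and one for drawing the bags.

\item The resulting bound (Theorem~\ref{thm:main}) is stronger than the one the original argument yields. It halves the flattened complexity terms, replaces $\log(2mK/\delta)$ by $\log(2/\delta)$, and has failure probability $\delta$ instead of $4\delta$.

\item We show that the bound printed in~\cite{chen} is false for $K\ge16$, because two of its confidence terms lack a factor $K$ (Proposition~\ref{prop:counter}). Restoring these two factors is the only respect in which our statement is weaker than the printed one.
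\end{itemize}

Apart from the one-line proof of Proposition~\ref{prop:intercept}, the proofs are in the appendix. Appendix~\ref{app:main} contains the whole proof of the main theorem and invokes no result of~\cite{chen}.

\section{Related Work}

Yu et al.~\cite{yu} gave VC bounds for learning by matching label proportions. The estimator and the sampling model studied here are those of Chen et al.~\cite{chen}. We keep three of their ideas: the population identity behind the correction, the use of Maurer's vector contraction inequality~\cite{maurer}, and the observation that averaging over a bag does not increase Rademacher complexity. The closest later work is by Li et al.~\cite{li}, who proved optimistic rates for the analogous estimator with one binary label, a VC class and bags of independent examples. Like Chen et al., they prove uniform convergence separately for the squared loss and for the correction. Busa-Fekete et al.~\cite{easy,nearly} analyzed other debiased losses for bags of independent examples. The loss in~\cite{nearly} centers the bag residual at its mean and achieves a nearly optimal dependence on the bag size. These results do not cover the multilabel, without-replacement setting, and we know of no other proof of the theorem of~\cite{chen}.

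The intercept comes from the classical formula for a variance as a minimum of mean squared deviations. Lee, Park and Shin~\cite{lee} obtained Rademacher bounds for risk measures such as mean-variance by enlarging the hypothesis class with an auxiliary variable of this kind. Our contribution is to apply that device to the bag correction. For curated bags, the principle that a loss may depend on the labels only through a linear statistic appears in Quadrianto et al.~\cite{quadrianto} and Patrini et al.~\cite{patrini}.

\section{Lossless Learning Under Curated Bags}

We write $[n]=\{1,\dots,n\}$. For completeness, we first record the curated-bag theorem. Its original proof is already short, and the rest of the paper does not depend on it.

For a set $C$ of features, $\CB(C)$ partitions the training set $\Str$ by the value of $x_C$. Each nonempty part $X$ receives the aggregate label $\bar y$, the average of $T(y)$ over that part. The loss is \emph{semilinear} and the model is \emph{additive}:
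\[
\ell(y,\hat y)=b(\hat y)-T(y)^\top\hat y+c(y),
\qquad
\hat y=\sum_j f_j(x_{E'_j};\beta_{E_j})\in\bR^K .
\]
Here $E'_j$ and $E_j$ index the features and the parameters of the $j$-th sub-model. The function $b$ is differentiable, and each $f_j$ is differentiable in its parameters.

\begin{thm}[Chen et al.~\cite{chen}]\label{thm:curated}
Suppose that $E'_j\subseteq C_{\phi(j)}$ for every $j$. For a bag $X$ of $\CB(C_{\phi(j)})$, let $E'_j(X)$ be the common value of $x_{E'_j}$ on $X$. Then, for every parameter index $j_0$,
\[
\sum_{(x,y)\in\Str}\frac{\partial\ell(y,\hat y)}{\partial\beta_{j_0}}
=\sum_{j:\,j_0\in E_j}\ \sum_{(X,\bar y)\in\CB(C_{\phi(j)})}
\left(\frac{\partial f_j(E'_j(X);\beta_{E_j})}{\partial\beta_{j_0}}\right)^{\!\top}
\sum_{x\in X}\bigl(\nabla b(\hat y)-\bar y\bigr).
\]
\end{thm}

\section{Learnability Under Random Bags}

\subsection{Random Bags and Rademacher Complexities}

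Let $\bP$ be a distribution on $\cX\times\{0,1\}^K$ and let $\cH$ be a class of maps $\cX\to\{0,1\}^K$. We write $\|\cdot\|$ for the Euclidean norm and $v[k]$ for the $k$-th entry of $v$. Because predictions and labels are binary, the expected Hamming loss is
\[
R(h)=\bE_{(x,y)\sim\bP}\|h(x)-y\|^2 .
\]
The training set $\Str$ consists of $N$ independent draws from $\bP$. Its empirical measure is $\ep$, and $\hat R(h)$ is the risk under $\ep$. The $x$-marginals are denoted by $\bP|_x$ and $\ep|_x$.

Fix a bag size $1\le m<N$. Given $\Str$, the learner receives $n$ independent labeled bags $(X_i,\bar y_i)$, each generated as follows.
\begin{itemize}
\item Draw $m$ of the $N$ training pairs, $(x_1,y_1),\dots,(x_m,y_m)$, uniformly without replacement.
\item Reveal $X=(x_1,\dots,x_m)$ and a label $\bar y\in\{0,1\}^K$. Given the drawn pairs, $\bar y[k]$ is Bernoulli with mean $\frac1m\sum_j y_j[k]$.
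\end{itemize}
We call this distribution on labeled bags $A$. As usual, all suprema are assumed to be measurable.

\begin{definition}[Rademacher complexities~\cite{bm,chen}]
For a class $\cZ$ of $\bR^K$-valued functions, the \emph{flattened Rademacher complexity} is
\[
\fR^+_{t,P}(\cZ)\triangleq\bE\sup_{z\in\cZ}\frac1t\sum_{i\in[t],\,k\in[K]}\sigma_{i,k}\,z(\omega_i)[k],
\]
where the points $\omega_i\sim P$ and the uniform signs $\sigma_{i,k}$ are all independent. For real-valued classes this is the usual \emph{Rademacher complexity} $\fR_{t,P}$. The $k$-th coordinate class of $\cZ$ is $\cZ|_k\triangleq\{z[k]\mid z\in\cZ\}$.
\end{definition}

\subsection{The Correction Term as an Intercept}

We write $Qf$ for the mean of $f$ under a probability measure $Q$. For a function $z$ with values in $[-1,1]^K$ and for $\lambda\in[0,1]$, define
\[
L^\lambda_Q(z)\triangleq Q\|z\|^2-\lambda\|Qz\|^2 .
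\]
Let $A_n$ be the empirical measure of the $n$ labeled bags. In this notation, the estimator of Chen et al.\ is
\begin{equation}\label{eq:estimator}
\hat h\in\operatorname*{arg\,min}_{h\in\cH}L^{\rho}_{A_n}(z_h),
\qquad
z_h(X,\bar y)\triangleq\frac1m\sum_{j\in[m]}h(x_j)-\bar y,
\qquad
\rho\triangleq\frac{(m-1)N}{m(N-1)} .
\end{equation}
The objective is not linear in the measure, but it is a minimum of objectives that are.

\begin{proposition}\label{prop:intercept}
Let $g_{z,u}\triangleq(1-\lambda)\|z\|^2+\lambda\|z-u\|^2$. Then
\[
L^\lambda_Q(z)=\min_{u\in[-1,1]^K}Qg_{z,u},
\]
and the minimum is attained at $u=Qz$.
\end{proposition}

\begin{proof}
Expanding the square gives $Qg_{z,u}=L^\lambda_Q(z)+\lambda\|u-Qz\|^2$.
\end{proof}

Thus \eqref{eq:estimator} is ordinary empirical risk minimization over pairs $(h,u)$, and the standard analysis applies.

\subsection{The Excess Risk Bound}

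Throughout, let $\eps_t\triangleq\sqrt{\log(2/\delta)/(2t)}$.

\begin{thm}\label{thm:main}
Let $0<\delta\le1/4$ and let $\hat h$ satisfy \eqref{eq:estimator}. With probability at least $1-\delta$, the excess risk $R(\hat h)-\inf_{h\in\cH}R(h)$ is at most
\begin{equation}\label{eq:bound}
\begin{split}
&\frac{8(m-1)N}{N-m}\Bigl(\sum_{k\in[K]}\fR_{n,\ep|_x}(\cH|_k)+K\eps_n\Bigr)
+2\Bigl(2\sqrt{2K}\,\fR^+_{N,\bP|_x}(\cH)+K\eps_N\Bigr)\\
&\qquad+\frac{2m(N-1)}{N-m}\Bigl(2\sqrt{2K}\,\fR^+_{n,\ep|_x}(\cH)+K\eps_n\Bigr).
\end{split}
\end{equation}
\end{thm}

To compare this with the original statement, set
\begin{align*}
B(\kappa_1,\kappa_2)\triangleq{}
&\frac{8(m-1)N}{N-m}\Biggl(\sum_{k\in[K]}\fR_{n,\ep|_x}(\cH|_k)+K\sqrt{\frac{\log(2mK/\delta)}{2n}}\Biggr)\\
&+2\Bigl(4\sqrt{2K}\,\fR^+_{N,\bP|_x}(\cH)+\kappa_1\eps_N\Bigr)
+\frac{2m(N-1)}{N-m}\Bigl(4\sqrt{2K}\,\fR^+_{n,\ep|_x}(\cH)+\kappa_2\eps_n\Bigr).
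\end{align*}
Theorem~2 of~\cite{chen} asserts the bound $B(1,1)$ with probability $1-4\delta$, which has content only for $\delta<1/4$.\footnote{The last complexity is printed in~\cite{chen} without the superscript $+$. That symbol is defined there only for real-valued classes, and the quantity derived in their Lemma~5 is the flattened one.} However, Lemmas~5 and~6 of that paper apply a concentration bound for $[0,1]$-valued losses to losses with values in $[0,K]$. With the correct range, their argument gives $B(K,K)$.

The bound \eqref{eq:bound} is at most $B(K,K)$, term by term. Hence Theorem~\ref{thm:main} implies the printed theorem for $K=1$ and the corrected theorem for every $K$, with no additional hypothesis. The next proposition shows that the correction is forced: both $\kappa_1$ and $\kappa_2$ must grow linearly in $K$.

\begin{proposition}\label{prop:counter}
Fix $K$ and $\kappa_1,\kappa_2\ge0$ with $\min(\kappa_1,\kappa_2)<K/15$. There are $\bP,\cH,m,n,N,\delta$ for which the excess risk of $\hat h$ exceeds $B(\kappa_1,\kappa_2)$ with probability greater than $4\delta$. In particular, the bound $B(1,1)$ fails for every $K\ge16$.
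\end{proposition}

\section{Conclusion}

Subtracting a squared mean from the bag-level squared loss amounts to fitting an intercept. From this point of view, learning from random bags is two rounds of ordinary empirical risk comparison, from the bags to the training set and from the training set to the population. The bag size enters only through the variance of a sample mean.

\begin{thebibliography}{99}

\bibitem{bm} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem{easy} R.~Busa-Fekete, H.~Choi, T.~Dick, C.~Gentile, and A.~Mu\~noz Medina. Easy learning from label proportions. In \emph{NeurIPS}, 2023. arXiv:2302.03115.

\bibitem{nearly} R.~Busa-Fekete, T.~Dick, C.~Gentile, H.~Kaplan, T.~Koren, and U.~Stemmer. Nearly optimal sample complexity for learning with label proportions. In \emph{ICML}, 2025. arXiv:2505.05355.

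\bibitem{chen} L.~Chen, G.~Fu, A.~Karbasi, and V.~Mirrokni. Learning from aggregated data: Curated bags versus random bags. arXiv:2305.09557, 2023.

\bibitem{lee} J.~Lee, S.~Park, and J.~Shin. Learning bounds for risk-sensitive learning. In \emph{NeurIPS}, 2020. arXiv:2006.08138.

\bibitem{li} G.~Li, L.~Chen, A.~Javanmard, and V.~Mirrokni. Optimistic rates for learning from label proportions. In \emph{COLT}, 2024. arXiv:2406.00487.

\bibitem{maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016. arXiv:1605.00251.

\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{mohri} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem{patrini} G.~Patrini, R.~Nock, P.~Rivera, and T.~Caetano. (Almost) no label no cry. In \emph{NeurIPS}, 2014.

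\bibitem{quadrianto} N.~Quadrianto, A.~J. Smola, T.~S. Caetano, and Q.~V. Le. Estimating labels from label proportions. In \emph{ICML}, 2008.

\bibitem{yu} F.~X. Yu, K.~Choromanski, S.~Kumar, T.~Jebara, and S.-F. Chang. On learning from label proportions. arXiv:1402.5902, 2014.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:curated}}

\begin{proof}
On each bag of $\CB(C_{\phi(j)})$, the sub-model $f_j$ is constant and $T(y)$ sums to $|X|\bar y$. Therefore
\[
\sum_{(x,y)\in\Str}\ell(y,\hat y)
=\sum_{(x,y)\in\Str}\bigl(b(\hat y)+c(y)\bigr)
-\sum_j\ \sum_{(X,\bar y)\in\CB(C_{\phi(j)})}|X|\,\bar y^\top f_j(E'_j(X);\beta_{E_j}).
\]
Differentiate in $\beta_{j_0}$, using $\partial b(\hat y)/\partial\beta_{j_0}=\sum_{j:\,j_0\in E_j}(\partial f_j/\partial\beta_{j_0})^\top\nabla b(\hat y)$, and group the $j$-th term by the same bags.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

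Let $P_t$ be the empirical measure of $t$ independent draws from a distribution $P$, and write $\Delta f\triangleq Pf-P_tf$. We use three standard facts, all of which also underlie the original proof.
\begin{itemize}
\item \textbf{Bounded differences}~\cite{mcdiarmid}. If a function $\Phi$ of the sample changes by at most $c/t$ when one draw is replaced, then $\Pr(\Phi>\bE\Phi+c\eps)\le e^{-2t\eps^2}$ for all $\eps>0$.
\item \textbf{Symmetrization}~\cite[proof of Theorem~3.3]{mohri}. For a uniformly bounded real-valued class $\cF$, both $\bE\sup_{f\in\cF}\Delta f$ and $\bE\sup_{f\in\cF}(-\Delta f)$ are at most $2\fR_{t,P}(\cF)$.
\item \textbf{Vector contraction}~\cite[Corollary~4]{maurer}. If $\psi:\bR^K\to\bR$ is $M$-Lipschitz for the Euclidean norm and $\cZ$ is a class of $\bR^K$-valued functions, then $\fR_{t,P}(\psi\circ\cZ)\le\sqrt2\,M\,\fR^+_{t,P}(\cZ)$.
\end{itemize}

Lemma~\ref{lem:deviation} is the usual analysis of empirical risk minimization, run on the losses $g_{z,u}$. It does not involve bags.

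\begin{lem}\label{lem:deviation}
Let $\cZ$ be a class of functions with values in $[-1,1]^K$. Fix $z_0\in\cZ$, $\lambda\in[0,1]$ and $0<\delta\le1/4$. With probability at least $1-\delta/2$, every $z\in\cZ$ satisfies
\[
L^\lambda_P(z)-L^\lambda_P(z_0)\le L^\lambda_{P_t}(z)-L^\lambda_{P_t}(z_0)
+4\sqrt{2K}\,\fR^+_{t,P}(\cZ)+8\lambda\sum_{k\in[K]}\fR_{t,P}(\cZ|_k)+(2+8\lambda)K\eps_t .
\]
\end{lem}

\begin{proof}
Let $g_0\triangleq g_{z_0,Pz_0}$, which does not depend on the sample. Proposition~\ref{prop:intercept} gives
\[
L^\lambda_P(z)-L^\lambda_{P_t}(z)\le\Delta g_{z,u}\quad\text{for }u=P_tz,
\qquad\text{and}\qquad
L^\lambda_P(z_0)-L^\lambda_{P_t}(z_0)\ge\Delta g_0 .
\]
So it suffices to bound
\[
\Phi\triangleq\sup_{z\in\cZ,\ u\in[-1,1]^K}\Delta(g_{z,u}-g_0).
\]
Every $g_{z,u}$ takes values in $[0,(1+3\lambda)K]$, so replacing one draw changes $\Phi$ by at most $(2+6\lambda)K/t$. By bounded differences, with probability at least $1-\delta/2$,
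\begin{equation}\label{eq:concentration}
\Phi\le\bE\Phi+(2+6\lambda)K\eps_t .
\end{equation}
Since $\bE\Delta g_0=0$ and $\Delta g_{z,u}=\Delta\|z\|^2-2\lambda u^\top\Delta z$, we have
\begin{equation}\label{eq:mean}
\bE\Phi\le\bE\sup_z\Delta\|z\|^2+2\lambda\sum_{k\in[K]}\bE\sup_z|\Delta z[k]| .
\end{equation}
The function $\|\cdot\|^2$ is $2\sqrt K$-Lipschitz on $[-1,1]^K$, and projecting onto this cube extends it to $\bR^K$ with the same constant. By symmetrization and vector contraction, the first term of \eqref{eq:mean} is at most $4\sqrt{2K}\,\fR^+_{t,P}(\cZ)$.

For the second term, $\Delta(z-z_0)[k]$ vanishes at $z=z_0$, so
\[
\sup_z|\Delta z[k]|\le\sup_z\Delta(z-z_0)[k]+\sup_z\Delta(z_0-z)[k]+|\Delta z_0[k]| .
\]
The variable $\Delta z_0[k]$ has mean zero and variance at most $1/t$. By symmetrization, the right-hand side therefore has mean at most $4\fR_{t,P}(\cZ|_k)+1/\sqrt t$. Finally, $1/\sqrt t\le\eps_t$ because $\log(2/\delta)\ge\log8>2$. Substituting into \eqref{eq:mean} and \eqref{eq:concentration} proves the lemma.
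\end{proof}

Lemma~\ref{lem:bags} contains everything we need to know about bags. Its first part is the finite population correction of survey sampling.

\begin{lem}\label{lem:bags}
Fix $\Str$ and let $\cZ=\{z_h\mid h\in\cH\}$.
\begin{enumerate}
\item[(a)] $L^\rho_A(z_h)=(1-\rho)\hat R(h)+c$, where $c$ does not depend on $h$.
\item[(b)] $\fR^+_{n,A}(\cZ)\le\fR^+_{n,\ep|_x}(\cH)$, and $\fR_{n,A}(\cZ|_k)\le\fR_{n,\ep|_x}(\cH|_k)$ for every $k$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) List the $N$ training residuals $h(x)-y$ in uniformly random order as $e_1,\dots,e_N$, and let the first $m$ form the bag. Put $\mu=\bE e_1$ and $v=\bE\|e_1-\mu\|^2$, so that $\hat R(h)=\|\mu\|^2+v$. Since $\sum_{j\in[N]}(e_j-\mu)=0$, symmetry gives $\bE(e_i-\mu)^\top(e_j-\mu)=-v/(N-1)$ for $i\ne j$. Hence the bag mean $\bar e=\frac1m\sum_{j\in[m]}e_j$ satisfies
\[
\bE\|\bar e-\mu\|^2=\frac vm\Bigl(1-\frac{m-1}{N-1}\Bigr)=(1-\rho)v .
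\]
Now $z_h=\bar e+\xi$, where $\xi=\frac1m\sum_{j\in[m]}y_j-\bar y$ does not involve $h$ and has mean zero given the drawn pairs. Thus $Az_h=\mu$ and $A\|z_h\|^2=\|\mu\|^2+(1-\rho)v+\bE\|\xi\|^2$. Subtracting $\rho\|\mu\|^2$ gives (a), with $c=\bE\|\xi\|^2$.

(b) Let $x_{i,j}$ be the $j$-th example of the $i$-th bag. In the Rademacher sum for $z_h$, the labels contribute a term that has mean zero and does not involve $h$. Dropping it and moving the average over $j$ outside the supremum gives
\[
\fR^+_{n,A}(\cZ)\le\frac1m\sum_{j\in[m]}\bE\sup_{h\in\cH}\frac1n\sum_{i,k}\sigma_{i,k}\,h(x_{i,j})[k]=\fR^+_{n,\ep|_x}(\cH),
\]
because for each $j$ the points $x_{1,j},\dots,x_{n,j}$ are independent draws from $\ep|_x$. The same argument applies to a single coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $h_0\in\cH$. First apply Lemma~\ref{lem:deviation} with $(P,t,\lambda)=(\bP,N,0)$ to the functions $(x,y)\mapsto h(x)-y$. As above, the labels do not affect the complexity. With probability at least $1-\delta/2$,
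\begin{equation}\label{eq:first}
R(\hat h)-R(h_0)\le\hat R(\hat h)-\hat R(h_0)+4\sqrt{2K}\,\fR^+_{N,\bP|_x}(\cH)+2K\eps_N .
\end{equation}
Next condition on $\Str$ and apply Lemma~\ref{lem:deviation} with $(P,t,\lambda)=(A,n,\rho)$ to the functions $z_h$. By \eqref{eq:estimator}, $L^\rho_{A_n}(z_{\hat h})\le L^\rho_{A_n}(z_{h_0})$. So by Lemma~\ref{lem:bags}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:second}
(1-\rho)\bigl(\hat R(\hat h)-\hat R(h_0)\bigr)
\le4\sqrt{2K}\,\fR^+_{n,\ep|_x}(\cH)+8\rho\sum_{k\in[K]}\fR_{n,\ep|_x}(\cH|_k)+(2+8\rho)K\eps_n .
\end{equation}
Substitute \eqref{eq:second} into \eqref{eq:first}, using
\[
\frac1{1-\rho}=\frac{m(N-1)}{N-m},\qquad\frac\rho{1-\rho}=\frac{(m-1)N}{N-m}.
\]
This shows that, with probability at least $1-\delta$, the difference $R(\hat h)-R(h_0)$ is at most \eqref{eq:bound}. The quantity \eqref{eq:bound} does not depend on $h_0$. Along a sequence of hypotheses with $R(h_0)\downarrow\inf_{h\in\cH}R(h)$, these events therefore decrease, and their intersection also has probability at least $1-\delta$.
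\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Let $\mathbf0$ and $\mathbf1$ be the all-zeros and all-ones vectors, and let $\cH$ consist of the two constant hypotheses with these values. Independently of $x$, let $y=\mathbf1$ with probability $1/3$ and $y=\mathbf0$ otherwise. Then $R(\mathbf1)-R(\mathbf0)=K/3$.

Let $E$ be the event that every aggregate label equals $\mathbf1$. On $E$, the objective in \eqref{eq:estimator} is $0$ at $\mathbf1$ and $(1-\rho)K>0$ at $\mathbf0$. So on $E$ the excess risk is $K/3$. Take $\delta=3^{-800}/5$. It suffices to choose $m,n,N$ with $\Pr(E)\ge3^{-800}$ and $B(\kappa_1,\kappa_2)<K/3$.

For every $t$ and $P$,
\[
\fR^+_{t,P}(\cH)=\frac1{2t}\bE\Bigl|\sum_{i,k}\sigma_{i,k}\Bigr|\le\frac12\sqrt{\frac Kt},
\qquad\text{and likewise}\qquad
\fR_{t,P}(\cH|_k)\le\frac1{2\sqrt t}.
\]
Also $\eps_{800}^2=(\log10+800\log3)/1600<1$. Hence, whenever $0\le\kappa<K/15$,
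\begin{equation}\label{eq:small}
2\Bigl(4\sqrt{2K}\,\fR^+_{800,P}(\cH)+\kappa\eps_{800}\Bigr)\le\frac K5+2\kappa<\frac K3 .
\end{equation}

If $\kappa_1<K/15$, take $N=800$ and any $m<N$. With probability $3^{-800}$ all training labels equal $\mathbf1$, and then $E$ holds. The second term of $B$ is bounded by \eqref{eq:small}, and the other two tend to zero as $n\to\infty$.

If $\kappa_2<K/15$, take $m=1$ and $n=800$. Let $\hat p$ be the fraction of training labels equal to $\mathbf1$. By Jensen's inequality, $\Pr(E)=\bE\hat p^{\,800}\ge3^{-800}$. The first term of $B$ vanishes, the third is bounded by \eqref{eq:small}, and the second tends to zero as $N\to\infty$.
\end{proof}

\end{document}
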